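\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Id}{{\mathrm{Id}}}
\newcommand{\ii}{{\mathrm{i}}}
\newcommand{\law}{\overset{\mbox{\rm \scriptsize law}}{=}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Independent summands of the log-characteristic polynomial]
{The log-characteristic polynomial on the unitary group:\\ how many independent summands?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}[c]{0.8\linewidth}
\footnotesize
{\sc Abstract.}
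Let $G$ be Haar distributed on $U(N)$ and let $X(z)$ be the complex logarithm of $\det(\Id-zG)$, $0<|z|\le1$. It is known that $X(1)$ is, in law, a sum of $N$ independent variables. We prove that this does not extend inside the disc, nor to several points. If $|z|<1$, then $X(z)$ is not even a sum of two independent non-constant variables (Section 2), and neither is the vector of the values of $X$ at two or more distinct points (Sections 1 and 3). At one point of the circle, on the contrary, the known decomposition can be refined: the largest number of independent summands with non-constant imaginary part lies between $2N^2/3$ and $N^2$ (Section 4).
\end{minipage}
\end{center}
\vspace{0.5cm}

\begin{center}
\begin{minipage}[c]{0.8\linewidth}
\footnotesize
{\sc R\'esum\'e.}
Soient $G$ de loi de Haar sur $U(N)$ et $X(z)$ le logarithme complexe de $\det(\Id-zG)$, $0<|z|\le1$. Nous montrons que la loi de $X(z)$ est ind\'ecomposable pour $|z|<1$, de m\^eme que la loi jointe des valeurs de $X$ en au moins deux points distincts. En un seul point du cercle, le nombre maximal de termes ind\'ependants de partie imaginaire non constante est compris entre $2N^2/3$ et $N^2$.
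\end{minipage}
\end{center}
\vspace{1cm}

Throughout, $G$ is Haar distributed on $U(N)$, with eigenvalues $e^{\ii\theta_1},\dots,e^{\ii\theta_N}$. For $0<|z|\le1$ we put, with the principal logarithm,
$$Z(z)=\det(\Id-zG),\qquad X(z)=\sum_{j=1}^N\log(1-ze^{\ii\theta_j}).$$
A random vector is \emph{decomposable} if it has the law of a sum of two independent non-constant vectors, and \emph{indecomposable} otherwise.

\section{An indecomposability theorem, consequences}

\subsection{The known equality in law.}
Bourgade, Hughes, Nikeghbali and Yor (\cite{BHNY}, Proposition 2.2 and Section 4.1) proved that
\begin{equation}\label{known}
X(1)\law\sum_{k=1}^N\log\left(1-e^{\ii\omega_k}\sqrt{\beta_{1,k-1}}\right),
\end{equation}
where the $\omega_k$ are uniform angles, the $\beta_{1,k-1}$ are beta variables, and all are independent. This is the probabilistic form of the formula of Keating and Snaith (\cite{KS})
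\begin{equation}\label{KS}
\E\, e^{s\re X(1)+\ii t\im X(1)}=\prod_{j=1}^N\frac{\Gamma(j)\Gamma(j+s)}{\Gamma(j+\frac{s+t}2)\Gamma(j+\frac{s-t}2)},\qquad s\ge0,\ t\in\CC.
\end{equation}
Bourgade, Nikeghbali and Rouault (\cite{BNR}) obtained the corresponding product for groups with enough reflections, recovered it from the Verblunsky coefficients, and deduced a functional limit theorem for the logarithm. Similar identities are now known for the symplectic group (\cite{Ewens}), circular Jacobi ensembles (\cite{CJ}), conditional Haar measures (\cite{Bou}) and truncations (\cite{SSD}). They concern one point of the circle. Off the circle, \cite{BHNY} (Proposition 2.4) gives a recursion in $N$ with an additional, dependent term. This leaves open whether some other construction could produce independent summands.

\subsection{How far it extends.}
Our first result rules out every such construction, since nothing is assumed about the laws of the summands.

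\begin{thm}\label{main}
Let $\Lambda$ be a non-empty finite subset of $\{0<|z|\le1\}$. The vector $(X(z))_{z\in\Lambda}$ is decomposable if and only if $N\ge2$ and $\Lambda$ is a single point of the unit circle.
\end{thm}

In the decomposable case one may ask for the number of summands. Real summands should not be counted, because for $N\geq 2$ the variable $X(1)$ has a non-constant real summand which is infinitely divisible, namely a sum of logarithms of beta variables (\cite{BHNY}, Theorem 3.2). Let $\kappa_N$ be the supremum of the integers $\kappa$ such that $X(1)$ has the law of a sum of $\kappa$ independent variables with non-constant imaginary parts. The decompositions of \cite{BHNY,BNR} give $\kappa_N\ge N$.

\begin{thm}\label{count}
For every $N\ge1$, $\ \lceil 2N^2/3\rceil\le\kappa_N\le N^2$.
\end{thm}

For the determinant itself we obtain the following.

\begin{cor}\label{prod}
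Let $0<|z|<1$.
\begin{enumerate}
\item If $|z|<\sin\frac{\pi}{2N}$, then $Z(z)$ does not have the law of a product of two independent non-constant variables.
\item If $N\ge2$, then $Z(z)$ does not have the law of a finite product $\prod_k(1-Y_k)$ with $Y_k$ independent, invariant by rotation, and $|Y_k|\le1$.
\end{enumerate}
\end{cor}

We do not know whether (1) holds for all $0<|z|<1$, nor the exact value of $\kappa_N$ for $N\ge2$.

\begin{rem}
Several nearby laws are decomposable. For $|z|<1$, the limit of $X(z)$ as $N\to\infty$ is Gaussian (\cite{HKO}). For $N\ge2$, $\re X(z)$ is decomposable, because the set of the $\cos\theta_j$ is the union of two independent orthogonal ensembles (\cite{Rains}). For $|z_1|=|z_2|=1$, $\im X(z_1)-\im X(z_2)$ is an affine function of the number of eigenvalues in an arc, which is a sum of $N$ independent Bernoulli variables (\cite{HKPV}). Theorem \ref{main} shows that these splittings do not extend to the complex variables at finite $N$.
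\end{rem}

\subsection{Reduction to two cases.}
We deduce Theorem \ref{main} from Theorem \ref{count} and from Theorems \ref{inside} and \ref{two} below, which treat one interior point and two points of the circle. We use repeatedly that if a sum of independent real variables is bounded above, then so is each term.

Let $(X(z))_{z\in\Lambda}=Y+\tilde Y$ with $Y,\tilde Y$ independent. Suppose first that $\Lambda$ contains a point $z_1$ with $|z_1|<1$. By Theorem \ref{inside} we may assume that $Y(z_1)$ is constant. The function $\re X(z_1)$ of $G$ has a unique maximum and a unique minimum, at the two matrices $w\Id$ with $w=\mp|z_1|/z_1$. Given $z\in\Lambda$, choose the sign so that $zw\ne1$; then $X(z)$ is continuous at $w\Id$. The event that $\re X(z_1)$ is within $\varepsilon$ of this extremum has positive probability and depends only on $\tilde Y$. On it, $Y(z)+\tilde Y(z)$ lies in a set whose diameter tends to $0$ with $\varepsilon$. By independence $Y(z)$ is constant.

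Suppose next that $\Lambda$ consists of at least two points of the circle, and let $z_1\in\Lambda$. We may assume that $\tilde Y(z_1)$ is not constant. Theorem \ref{two}, applied to each pair $\{z_1,z\}$, shows that $Y$ is constant.

There remains, after a rotation, $\Lambda=\{1\}$. For $N\ge2$ we have (\ref{known}). For $N=1$, Theorem \ref{count} shows that one summand, say $Y$, has constant imaginary part. Since $\re X(1)=\log(2\cos\im X(1))$, the variable $Y$ is then a function of $\tilde Y$, hence constant. \qed

\section{A point inside the disc}

\begin{thm}\label{inside}
If $0<|z|<1$, then $X(z)$ is indecomposable.
\end{thm}

As usual in the arithmetic of probability laws (\cite{LO}), we study the entire factors of a Laplace transform. Here the transform has a simple zero which every non-constant summand would have to carry.

\subsection{The Laplace transform.}
By rotation we take $z=r\in(0,1)$, and write $x=r^2$, $X=X(r)$. For $a,b\in\CC$, Heine's identity gives
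$$F(a,b):=\E\, e^{aX+b\overline X}=\det\big(c_{i-j}(a,b)\big)_{1\le i,j\le N},$$
where
$$c_m(a,b)=\frac1{2\pi\ii}\oint_{|w|=1}(1-rw)^a(1-r/w)^b\frac{dw}{w^{m+1}}.$$

\begin{lem}\label{transform}
We have $F(a,0)=1$ and $F(a,-1)=(1-x)^a$. Moreover, as the integer $k$ tends to $+\infty$, locally uniformly in $b\in\CC$,
\begin{equation}\label{limit}
(kx)^{-Nb}F(k,b)\longrightarrow\prod_{j=1}^N\frac{\Gamma(j)}{\Gamma(j+b)}.
\end{equation}
\end{lem}

\begin{proof}
For $b=0$ the matrix is lower triangular with unit diagonal. Since $c_m(a,-1)-rc_{m+1}(a,-1)=c_m(a,0)$, row operations make the matrix for $b=-1$ lower triangular, with diagonal $1,\dots,1,c_0(a,-1)$. By Cauchy's formula $c_0(a,-1)=(1-x)^a$.

For $a=k$ the integrand is holomorphic off $[0,r]$. With $w=v/(rk)$,
$$c_m(k,b)=\frac{(rk)^m(kx)^b}{2\pi\ii}\oint\Big(1-\frac vk\Big)^k\Big(\frac1{kx}-\frac1v\Big)^b\frac{dv}{v^{m+1}},$$
and we may integrate over the curve at distance $1$ from $[0,kx]$. On this curve
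$$\Big|1-\frac vk\Big|^k\le e^{2-\re v},\qquad \frac1{|v|(1+|v|)}\le\Big|\frac1{kx}-\frac1v\Big|\le1+\frac1x.$$
Dominated convergence and Hankel's formula give
$$(-rk)^{-m}(kx)^{-b}c_m(k,b)\longrightarrow1/\Gamma(1+b+m),$$
locally uniformly in $b$. The factors $(-rk)^{i-j}$ do not affect the determinant. Finally $\Gamma(b+i)/\Gamma(1+b+i-j)$ is a monic polynomial of degree $j-1$ in $i$, so Vandermonde's formula yields (\ref{limit}).
\end{proof}

\subsection{Proof of Theorem \ref{inside}.}
Suppose $X=Y_1+Y_2$ with $Y_1,Y_2$ independent and non-constant. They are bounded, and since $\E X=0$ we may center them. The functions $M_i(a,b)=\E\, e^{aY_i+b\overline{Y_i}}$ are entire, and
$$M_1M_2=F,\qquad |M_i(a,b)|\le e^{C(|a|+|b|)}.$$

By Lemma \ref{transform}, $M_i(\cdot,0)$ has no zero. By Hadamard's theorem it equals $e^{a\E Y_i}=1$. By conjugation $M_i(0,\cdot)=1$. In the same way $M_i(\cdot,-1)$ has no zero, so
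$$M_i(a,-1)=e^{-\sigma_ia}$$
for some $\sigma_i\in\CC$. From $M_i(\cdot,0)=1$ we get $\E Y_i^2=0$. Thus $\re Y_i$ and $\im Y_i$ have the same variance, which must be positive. By Jensen's inequality $e^{\sigma_i}=M_i(-1,-1)=\E\, e^{-2\re Y_i}>1$. Hence
\begin{equation}\label{sigma}
\re\sigma_1>0\quad\text{and}\quad\re\sigma_2>0.
\end{equation}

The limit in (\ref{limit}) vanishes exactly at the points $-m$, $m\ge1$, with multiplicity $\min(m,N)$. By Hurwitz's theorem, for large $k$ the function $F(k,\cdot)$ has exactly one zero in $|b+1|<1/2$, and it is simple. So one of the factors, say $M_1(k,\cdot)$, has no zero in this disc for infinitely many $k$. We keep only these $k$.

Fix a non-integer $\rho>2$. For large $k$, $M_1(k,\cdot)$ has at most $N\rho$ zeros in $|b|<\rho$. Write $M_1(k,\cdot)=B_kh_k$, where $B_k$ is the Blaschke product of these zeros for that disc. Each of its factors $\rho(b-\zeta)/(\rho^2-\bar\zeta b)$ has modulus at least $1/(4\rho)$ at $b=-1$. The function $H=C(k+\rho)-\log|h_k|$ is harmonic in the disc, and nonnegative by the maximum principle. Also $H(0)\le C(k+\rho)$, because $M_1(k,0)=1$. Harnack's inequality $H(-1)\le\frac{\rho+1}{\rho-1}H(0)$ gives
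$$-k\re\sigma_1=\log|M_1(k,-1)|\ge-\frac{2C(k+\rho)}{\rho-1}-N\rho\log(4\rho).$$
Divide by $k$, let $k\to\infty$ and then $\rho\to\infty$. We get $\re\sigma_1\le0$, which contradicts (\ref{sigma}). \qed

\subsection{Proof of Corollary \ref{prod}.}
(1) Here $|\im X|\le N\arcsin r<\pi/2$. Let $Z(r)\law Z_1Z_2$ with independent factors, and fix points $u_1,u_2$ in their supports. The numbers $Z_1Z_2$, $Z_1u_2$, $u_1Z_2$, $u_1u_2$ lie almost surely in the open right half-plane. Therefore
$$X\law\log(Z_1Z_2)=\log(Z_1u_2)+\log(u_1Z_2)-\log(u_1u_2),$$
and Theorem \ref{inside} applies.

(2) Suppose such a product exists. Since $|Z(r)|$ is bounded away from $0$, so is each $|1-Y_k|$, and by rotation $|Y_k|$ is bounded away from $1$. Expanding in series,
$$\E\,(1-Y_k)^n(1-\overline{Y_k})^{-1}=\E\,(1-|Y_k|^2)^n.$$
By Lemma \ref{transform}, $\prod_k(1-|Y_k|^2)$ has moments $(1-x)^n$. So it equals $1-x$, and each $|Y_k|^2$ is a constant $x_k$. Then
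$$\E|Z(r)|^{-4}=\prod_k\frac{1+x_k}{(1-x_k)^3}<(1-x)^{-4}.$$
But Cauchy's identity and the orthonormality of the Schur functions give $\E|Z(r)|^{-4}=\sum_\lambda s_\lambda(r,r)^2=(1-x)^{-4}$ for $N\ge2$. \qed

\section{Two points of the circle}

\begin{thm}\label{two}
If $|z_1|=|z_2|=1$ and $z_1\ne z_2$, then $(X(z_1),X(z_2))$ is indecomposable.
\end{thm}

\subsection{Counting the eigenvalues in an arc.}
By rotation we take $z_1=e^{-\ii\varphi}$ and $z_2=e^{\ii\varphi}$, with $0<\varphi<\pi$. We choose the eigenangles in $I_0\cup I_1$, where $I_0=(-\varphi,\varphi)$ and $I_1=(\varphi,2\pi-\varphi)$. Put
$$\ell_1(\theta)=\log\Big|2\sin\frac{\theta-\varphi}2\Big|,\quad \ell_2(\theta)=\log\Big|2\sin\frac{\theta+\varphi}2\Big|,\quad v(\theta)=(\ell_1(\theta),\ell_2(\theta),\theta).$$
Let $V=\sum_jv(\theta_j)\in\RR^3$, and let $K$ be the number of eigenangles in $I_1$. Then
$$X(z_1)=V_1+\tfrac\ii2\big(V_3+N(\pi-\varphi)-2\pi K\big),\qquad X(z_2)=V_2+\tfrac\ii2\big(V_3-N(\pi-\varphi)\big).$$
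So we must show that $(V,K)$ is indecomposable.

Let $\Omega=\{\xi=(s_1,s_2,t)\in\CC^3:\re s_1>0,\ \re s_2>0\}$. For $\xi\in\Omega$ set
$$\omega(\theta)=e^{\xi\cdot v(\theta)},\qquad P(u)=\E\,\big[e^{\xi\cdot V}u^K\big].$$
Let $n=(N-1)/2$, and let $\mathcal E$ be the span of the $N$ functions $e_k=e^{\ii k\theta}$, $k=-n,-n+1,\dots,n$. Consider on $\mathcal E$ the symmetric bilinear forms
$$A_\epsilon(f,g)=\frac1{2\pi}\int_{I_\epsilon}fg\,\omega\,d\theta,\qquad\epsilon=0,1.$$
Heine's identity, with the order of the columns reversed, reads $P(u)=\pm\det(A_0+uA_1)$ in the basis $(e_k)$.

\begin{lem}\label{simple}
For $s_1=s_2=1$ and large real $t$, the polynomial $P$ has $N$ distinct roots.
\end{lem}

\begin{proof}
The coefficient of $u^k$ is an integral over $I_1^k\times I_0^{N-k}$ against the Weyl density. Write each angle as the right end of its interval minus $y_j/t$. By dominated convergence this coefficient is asymptotic to
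$$C_k\,e^{t(N\varphi+2k(\pi-\varphi))}\,t^{-N-k^2-(N-k)^2},\qquad C_k>0.$$
At $u=-e^{-2t(\pi-\varphi)}t^{4m-2N}$, the term of degree $k$ has order $t^{-2(k-m)^2}$ relative to the term of degree $m$. So $P$ has sign $(-1)^m$ there, for $m=0,\dots,N$.
\end{proof}

\subsection{A tridiagonal operator.}
We diagonalize $A_0$ and $A_1$ together by means of a differential operator. This device is Slepian's for the constant weight (\cite{Slepian}; see \cite{GVZ} for its relation to Heun operators). Let
$$\alpha=1+\frac{s_1+s_2}2-\ii t,\quad\beta=1+\frac{s_1+s_2}2+\ii t,\quad\gamma=-\ii\Big(t\cos\varphi+\frac{s_1-s_2}2\sin\varphi\Big).$$
These are affine coordinates on $\CC^3$, since $\sin\varphi\neq0$. With $p(\theta)=\cos\theta-\cos\varphi$, define
$$Lf=\omega^{-1}(\omega pf')'+\frac n2\big((n+\alpha)e^{\ii\theta}+(n+\beta)e^{-\ii\theta}\big)f.$$
Using $2p\ell_1'=-\sin\theta-\sin\varphi$ and $2p\ell_2'=-\sin\theta+\sin\varphi$, one finds
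\begin{equation}\label{tri}
Le_k=\tfrac12(n-k)(n+k+\alpha)\,e_{k+1}+d_k\,e_k+\tfrac12(n+k)(n-k+\beta)\,e_{k-1},
\end{equation}
where $d_k=k^2\cos\varphi+k\gamma$. Thus $L$ maps $\mathcal E$ to itself. As $\omega p$ vanishes at the ends of both intervals, an integration by parts shows that $L$ is symmetric for $A_0$ and for $A_1$.

We need the irreducibility of $\chi(\lambda)=\det(\lambda-L|_{\mathcal E})$. Results of this kind for related operators are in \cite{EG,GN}. With three free parameters there is a short direct argument.

\begin{lem}\label{irred}
The polynomial $\chi$ is not a product $R\tilde R$ of two monic polynomials in $\lambda$ of positive degrees with coefficients holomorphic on $\Omega$.
\end{lem}

\begin{proof}
Suppose it is. We first show that the factors are polynomials in $\xi$. The roots of $\chi$ are $O(1+|\xi|)$. By Liouville's theorem the coefficients of $R$ lie in $\mathcal O[t]$, where $\mathcal O$ is the integral domain of holomorphic functions on $\{\re s_1>0,\ \re s_2>0\}$.

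Write $L=L_0+tL_1$, where $L_0$ is affine in $(s_1,s_2)$ and $L_1f=pf'+n(\sin\theta)f$. The functions
$$\sin^{n+k}\frac{\theta-\varphi}2\ \sin^{n-k}\frac{\theta+\varphi}2,\qquad k=-n,\dots,n,$$
belong to $\mathcal E$ and are eigenfunctions of $L_1$, with the distinct eigenvalues $-k\sin\varphi$. Hensel's lemma, applied to $\det(\mu-L_1-L_0/t)$, shows that $\chi$ splits into linear factors over the ring of formal Laurent series $\CC[s_1,s_2]((1/t))$. This ring lies in the integral domain $\mathcal O((1/t))$, so $R$ is a product of some of these factors. Its coefficients therefore lie in $\CC[s_1,s_2,t]$. The same holds for $\tilde R$.

Now use the coordinates $\alpha,\beta,\gamma$. By (\ref{tri}) and Hensel's lemma again, $\chi$ has $N$ roots $\lambda_k=k\gamma+O(1)$ in $\CC[\alpha,\beta]((1/\gamma))$. They are shared between $R$ and $\tilde R$. So there is a $k$ such that $\lambda_k$ and $\lambda_{k+1}$ are roots of different factors.

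Specialize to $\alpha=1-n-k$ and $\beta=k+2-n$; the roots remain distinct. The coefficient of $e_k$ in $Le_{k-1}$ vanishes, and so does that of $e_{k+1}$ in $Le_{k+2}$. The matrix being tridiagonal, $\chi$ becomes divisible by
$$(\lambda-d_k)(\lambda-d_{k+1})-\tfrac14(n-k)(n+k+1),$$
whose roots are $\lambda_k$ and $\lambda_{k+1}$. Its discriminant is
$$\big(\gamma+(2k+1)\cos\varphi\big)^2+(n-k)(n+k+1).$$
This is not a square in $\CC[\gamma]$, since $-n\le k<n$. So the quadratic is irreducible and divides one of the two factors, a contradiction.
\end{proof}

\subsection{The number of eigenvalues does not split.}
Let $(V,K)=(Y,J)+(\tilde Y,\tilde J)$ with independent summands. The support of $K$ is $\{0,\dots,N\}$. After a translation, $J$ and $\tilde J$ are integer valued, with minimum $0$ and maxima $d$ and $N-d$. The first two coordinates of $Y$ and $\tilde Y$ are bounded above, and the third is bounded. Hence
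$$P=Q\tilde Q,\qquad Q(u)=\E\,\big[e^{\xi\cdot Y}u^J\big],\quad\tilde Q(u)=\E\,\big[e^{\xi\cdot\tilde Y}u^{\tilde J}\big],$$
with coefficients holomorphic on $\Omega$.

Let $\Omega^\circ\subset\Omega$ be the set where $P$ has $N$ distinct roots and $L$ has simple spectrum. By Lemma \ref{simple} and the simplicity of the spectrum of $L_1$, it is the complement of the zero set of a nonzero holomorphic function. Near a point of $\Omega^\circ$, choose holomorphic eigenvalues $\mu_j$ and eigenvectors $f_j$ of $L$. The $f_j$ are orthogonal for both forms, so the roots of $P$ are
$$u_j=-A_0(f_j,f_j)/A_1(f_j,f_j),\qquad j=1,\dots,N.$$
Each is a root of exactly one of $Q,\tilde Q$, and this alternative is locally constant. The polynomials
$$R(\lambda)=\prod_{j:\,Q(u_j)=0}(\lambda-\mu_j),\qquad\tilde R(\lambda)=\prod_{j:\,\tilde Q(u_j)=0}(\lambda-\mu_j)$$
do not depend on the choices made, and have degrees $d$ and $N-d$. Their coefficients are holomorphic on $\Omega^\circ$ and locally bounded on $\Omega$. By Riemann's theorem they extend to $\Omega$. Since $R\tilde R=\chi$, Lemma \ref{irred} gives $d\in\{0,N\}$. We may thus assume that $J=0$.

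\subsection{End of the proof of Theorem \ref{two}.}
It remains to show that the support $S$ of $Y$ is a point. For $\epsilon=0,1$, let $\tilde S_\epsilon$ be the support of $\tilde Y$ given $\tilde J=\epsilon N$. Then $S+\tilde S_\epsilon$ is a dense subset of the support of $V$ given $K=\epsilon N$, which is
$$\Sigma_\epsilon=\{v(\theta_1)+\dots+v(\theta_N):\theta_1,\dots,\theta_N\in I_\epsilon\}.$$
This set is closed, as $\ell_1+\ell_2$ tends to $-\infty$ at the ends of $I_\epsilon$.

Let $\xi\in\Omega_\RR=(0,\infty)^2\times\RR$. On $I_\epsilon$ the function $\xi\cdot v$ has negative second derivative and tends to $-\infty$ at both ends. So it has a unique critical point $\tau_\epsilon(\xi)$, which is its maximum and depends continuously on $\xi$. On $\Sigma_\epsilon$, the linear form $\xi$ is maximal only at $Nv(\tau_\epsilon(\xi))$. On $S$ and $\tilde S_\epsilon$ its upper level sets are compact. It therefore has maximizers $y(\xi)\in S$ and $\tilde y_\epsilon(\xi)\in\tilde S_\epsilon$, which must be unique and satisfy
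\begin{equation}\label{exposed}
y(\xi)+\tilde y_\epsilon(\xi)=Nv(\tau_\epsilon(\xi)).
\end{equation}
If $\tau_\epsilon(\xi')=\tau_\epsilon(\xi)$ for one $\epsilon$, the left side of (\ref{exposed}) also maximizes $\xi'$, and so $y(\xi')=y(\xi)$. Thus $y$ is constant on the intersection of $\Omega_\RR$ with each plane $\Pi(\theta)=v'(\theta)^\perp$, $\theta\in I_0\cup I_1$.

The planes $\Pi(\tau_0(\xi))$ and $\Pi(\tau_1(\xi))$ contain $\xi$. They are distinct, because $v'=(\ell_1',\ell_2',1)$ and $\ell_1'$ is injective on $I_0\cup I_1$. Hence for $\xi'$ near $\xi$ the line $\Pi(\tau_0(\xi'))\cap\Pi(\tau_1(\xi))$ meets $\Omega_\RR$, which gives $y(\xi')=y(\xi)$. So $y$ is constant on $\Omega_\RR$, and after a translation $y=0$.

Let $\eta\in S$. We have $\xi\cdot\eta\le0$ for all $\xi\in\Omega_\RR$, whence $\eta_3=0$. Every $\theta\in I_0$ is of the form $\tau_0(\xi)$, by a suitable choice of $t$. So $Nv(\theta)\in\tilde S_0$ by (\ref{exposed}), and
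$$\eta+Nv(\theta)=v(\theta_1)+\dots+v(\theta_N)$$
for some $\theta_j\in I_0$. The third coordinate gives $\sum\theta_j=N\theta$. When $\theta\to\varphi$, this forces every $\theta_j$ to tend to $\varphi$. Since $\ell_2$ is continuous at $\varphi$, we get $\eta_2=0$. Letting $\theta\to-\varphi$ gives $\eta_1=0$. \qed

\section{One point of the circle}

We now prove Theorem \ref{count}. We write $X=X(1)$ and $\psi=\Gamma'/\Gamma$.

\subsection{A finer equality in law.}
For $c>1/2$, let $W_c$ have density proportional to $\cos^{2c-2}$ on $(-\pi/2,\pi/2)$, and let $\zeta_c=\log(2\cos W_c)+\ii W_c$. For integer $c$ these variables appear in \cite{BHNY} (Lemma 3.1). Cauchy's beta integral gives
\begin{equation}\label{cauchy}
\E\, e^{s\re\zeta_c+\ii t\im\zeta_c}=\frac{\Gamma(c)^2\,\Gamma(2c-1+s)}{\Gamma(2c-1)\Gamma(c+\frac{s+t}2)\Gamma(c+\frac{s-t}2)}.
\end{equation}
Put $p_j=\lfloor2j/3\rfloor+1$ and $q_j=2j-p_j$. The sequence $(q_j)=(1,2,3,5,6,7,9,\dots)$ lists the positive integers not divisible by $4$, and $q_1+\dots+q_N=\lceil2N^2/3\rceil$. The lower bound follows from the next statement, on absorbing $-T$ into one of the other terms.

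\begin{thm}
There is a real infinitely divisible variable $T$ such that, with all terms independent,
$$X\law-T+\sum_{j=1}^N\sum_{i=0}^{q_j-1}\frac1{q_j}\,\zeta_{(j+i)/q_j}.$$
\end{thm}

\begin{proof}
All the indices exceed $1/2$, since $q_j<2j$. Compute the transform of the double sum by (\ref{cauchy}) and Gauss's multiplication formula. The quotient of (\ref{KS}) by this transform does not depend on $t$, and equals
$$\varrho(s)=\prod_{j=1}^N\left(q_j^{-s}\,\frac{\Gamma(j+s)}{\Gamma(j)}\prod_{i=0}^{q_j-1}\frac{\Gamma((p_j+2i)/q_j)}{\Gamma((p_j+2i+s)/q_j)}\right).$$
From $q^{-2}\psi'(a/q)=\int_0^\infty ue^{-au}(1-e^{-qu})^{-1}du$ we obtain
$$(\log\varrho)''(s)=\int_0^\infty ue^{-su}\nu(u)\,du,$$
where, with $y=e^{-u}$,
$$\nu(u)=\frac{D(y)}{1-y^2},\qquad D(y)=\sum_{j=1}^N\big(y^j+y^{j+1}-y^{p_j}-y^{2j}\big).$$
Now $p_j\le m$ if and only if $j\le\lceil3m/2\rceil-1$. So for $1\le m\le N$ the sum of the coefficients of $D$ up to degree $m$ is at least
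$$(2m-1)-(\lceil3m/2\rceil-1)-\lfloor m/2\rfloor=0.$$
For $m>N$ it is at least $2N-N-N=0$. Hence the polynomial $D(y)/(1-y)$ has nonnegative coefficients, and $0\le\nu(u)\le Ce^{-u}$. Let $T$ be infinitely divisible, with L\'evy measure $\nu(u)\,du/u$ on $(0,\infty)$, no Gaussian part, and mean $-\varrho'(0)$. Then $\E\, e^{-sT}=\varrho(s)$ for $s\ge0$, so both sides have the transform (\ref{KS}).
\end{proof}

\subsection{The upper bound.}
Let $X$ be a sum of $\kappa$ independent variables with non-constant imaginary parts. For $s>0$, the index $s$ refers to the probability with density proportional to $e^{s\re X}$. Under it the summands remain independent. By (\ref{KS}),
\begin{equation}\label{char}
\E_s\,e^{\ii t\im X}=\prod_{m\ge1}\Big(1-\frac{t^2}{(s+2m)^2}\Big)^{\min(m,N)},
\end{equation}
and, as $s\to\infty$,
\begin{equation}\label{var}
\Var_s(\re X)=\sum_{j=1}^N\Big(\psi'(j+s)-\frac12\psi'\big(j+\frac s2\big)\Big)=\frac{N^2}{2s^2}+O(s^{-3}).
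\end{equation}
We show that each summand contributes at least $1/(2s^2)$ to this variance, on average over $s$.

Let $U+\ii\Theta$ be one of the summands; $U$ is bounded above and $\Theta$ is bounded. The function $t\mapsto\E_s\,e^{\ii t\Theta}$ is entire of exponential type and divides (\ref{char}). By conjugation, it vanishes at $s+2m$ and $-(s+2m)$ to the same order $n_m\le N$. By Hurwitz's theorem $n_m$ does not depend on $s$. Hadamard's theorem gives
$$\E_s\,e^{\ii t\Theta}=e^{\ii t\,\E_s\Theta}\prod_{m\ge1}\Big(1-\frac{t^2}{(s+2m)^2}\Big)^{n_m}.$$
So $\Theta$ is symmetric about $\E_s\Theta$. This mean is then the midpoint of the extreme values of $\Theta$, and does not depend on $s$. We may take it to be $0$. Then
$$0<w(s):=\E_s\Theta^2=2\sum_{m\ge1}\frac{n_m}{(s+2m)^2}\le\frac Ns.$$
The fourth cumulant of $\Theta$ is $-12\sum n_m(s+2m)^{-4}<0$, so $\Var_s(\Theta^2)\le2w(s)^2$. Since $w'(s)=\Cov_s(\Theta^2,U)$, the Cauchy--Schwarz inequality gives, as in the Cram\'er--Rao bound,
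$$2\Var_s(U)\ge\big(w'(s)/w(s)\big)^2.$$
By Cauchy--Schwarz again, as $a\to\infty$,
$$\int_1^a2s\Var_s(U)\,ds\ge\frac1{\log a}\Big(\log\frac{w(1)}{w(a)}\Big)^2\ge(1-o(1))\log a.$$
By (\ref{var}), the sum of the left sides over the $\kappa$ summands is $N^2\log a+O(1)$. Hence $\kappa\le N^2$. \qed

\begin{thebibliography}{99}

\bibitem{Bou} P. Bourgade, \emph{Conditional Haar measures on classical compact groups}, arXiv:0803.3753.

\bibitem{BHNY} P. Bourgade, C.P. Hughes, A. Nikeghbali, M. Yor, \emph{The characteristic polynomial of a random unitary matrix: a probabilistic approach}, Duke Math. J. 145 (2008), 45--69. Numbering as in arXiv:0706.0333.

\bibitem{BNR} P. Bourgade, A. Nikeghbali, A. Rouault, \emph{The characteristic polynomial on compact groups with Haar measure: some equalities in law}, arXiv:0706.3057.

\bibitem{Ewens} P. Bourgade, A. Nikeghbali, A. Rouault, \emph{Ewens measures on compact groups and hypergeometric kernels}, arXiv:0712.0848.

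\bibitem{CJ} P. Bourgade, A. Nikeghbali, A. Rouault, \emph{Circular Jacobi ensembles and deformed Verblunsky coefficients}, arXiv:0804.4512.

\bibitem{EG} A. Eremenko, A. Gabrielov, \emph{Irreducibility of some spectral determinants}, arXiv:0904.1714.

\bibitem{GN} A. Glutsyuk, I. Netay, \emph{On spectral curves and complexified boundaries of the phase-lock areas in a model of Josephson junction}, arXiv:1908.08491.

\bibitem{GVZ} F.A. Gr\"unbaum, L. Vinet, A. Zhedanov, \emph{Algebraic Heun operator and band-time limiting}, arXiv:1711.07862.

\bibitem{HKPV} J.B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag, \emph{Determinantal processes and independence}, Probab. Surv. 3 (2006), 206--229.

\bibitem{HKO} C.P. Hughes, J.P. Keating, N. O'Connell, \emph{On the characteristic polynomial of a random unitary matrix}, Comm. Math. Phys. 220 (2001), 429--451.

\bibitem{KS} J.P. Keating, N.C. Snaith, \emph{Random matrix theory and $\zeta(1/2+it)$}, Comm. Math. Phys. 214 (2000), 57--89.

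\bibitem{LO} Yu.V. Linnik, I.V. Ostrovskii, \emph{Decomposition of random variables and vectors}, Amer. Math. Soc., 1977.

\bibitem{Rains} E.M. Rains, \emph{Images of eigenvalue distributions under power maps}, Probab. Theory Related Fields 125 (2003), 522--538.

\bibitem{SSD} A. Serebryakov, N. Simm, G. Dubach, \emph{Characteristic polynomials of random truncations: moments, duality and asymptotics}, arXiv:2109.10331.

\bibitem{Slepian} D. Slepian, \emph{Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case}, Bell System Tech. J. 57 (1978), 1371--1430.

\end{thebibliography}

\end{document}
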